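# Semilocal Convergence of MMN-HSS Methods near the Solvability Threshold under Hölder Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-step modified Newton-HSS (MMN-HSS) method takes $m$ inexact steps, with forcing terms at most $\eta$, for each Jacobian evaluation. For Jacobians that are positive definite and $p$-Hölder continuous on a suitable ball, we study how close the Kantorovich parameter may come to the solvability threshold $p/(1+p)$. The criterion of Li and Guo leaves a margin of order $\eta$. For each $\eta\in(0,1)$, we prove convergence under a strictly weaker criterion once $m$ exceeds an explicit bound. For small $\eta$ and large $m$, a margin of order $(\eta+\ln m/m)^2$ suffices. For real systems with $p<1$ this order is optimal, provided the Hölder constant may be a sufficiently large fixed multiple of the centre-Hölder constant. In that setting we also find the leading constant when either term dominates. A real example shows that the criterion of Li and Guo is not sufficient for all pairs $(m,\eta)$ when $p<1$.

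**AMS subject classifications:** 65F10, 65F50, 65H10

**Key words:** MMN-HSS method, Hölder conditions, semilocal convergence, forcing term, optimal convergence criterion.

## 1. Introduction

Discretised nonlinear differential equations often lead to a large sparse system

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb D\subset\mathbb K^n\to\mathbb K^n$ is continuously differentiable, $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $F'(x)$ is positive definite but need not be Hermitian. We write $H(x)$ and $S(x)$ for the Hermitian and skew-Hermitian parts of $F'(x)$, and use the 2-norm.

Inexact Newton methods [9] solve each linearised equation only up to a relative residual, called the forcing term. Bai & Guo [5] used the HSS iteration of Bai *et al.* [4] as the inner solver, and Wu & Chen [15] introduced a version with two steps per Jacobian. Li & Guo [12] allowed any number $m$ of steps, as follows.

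**Algorithm 1. MMN-HSS**

1. Choose $x_0$, $\alpha>0$, $m\ge1$ and forcing terms $0<\eta_k^{(i)}\le\eta<1$.
2. For $k=0,1,\dots$, put $x_k^{(0)}=x_k$ and do:

   2.1. For $i=1,\dots,m$, start from $d_0=0$ and iterate
   $$\begin{cases}(\alpha I+H(x_k))d_{l+1/2}=(\alpha I-S(x_k))d_l-F(x_k^{(i-1)}),\\ (\alpha I+S(x_k))d_{l+1}=(\alpha I-H(x_k))d_{l+1/2}-F(x_k^{(i-1)}).\end{cases}$$
   Set $x_k^{(i)}=x_k^{(i-1)}+d_l$, where the inner count $l=l_k^{(i)}$ is such that
   $$\|F(x_k^{(i-1)})+F'(x_k)d_l\|\le\eta_k^{(i)}\|F(x_k^{(i-1)})\|. \tag{1.2}$$

   2.2. Set $x_{k+1}=x_k^{(m)}$.

Suppose $\|F'(x_0)^{-1}\|\le\gamma$, $\|F(x_0)\|\le\delta$ and $\|F'(x)-F'(x_0)\|\le K\|x-x_0\|^p$ with $0<p\le1$. Put

$$h=\gamma^{1+1/p}K^{1/p}\delta,\qquad \kappa=\frac{1-\eta}{1+\eta}. \tag{1.3}$$

The convergence criterion in the main theorem of Li & Guo [13, Theorem 2.1] then reads

$$h<h_{LG}:=\frac{p}{1+p}\,\kappa^{1+1/p}. \tag{1.4}$$

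For $m=p=1$, the same constant follows from the theorem of Ferreira & Svaiter [10] on inexact Newton methods. Guo & Duff [11] studied the semilocal convergence of Newton-HSS, and their theorem was corrected in Ref. [2]. Chen *et al.* [6] treated $m=2$ under Hölder conditions. Argyros *et al.* [3] extended the MMN-HSS analysis to generalised Lipschitz conditions on restricted domains.

The natural limit for such criteria is Vertgeim's solvability threshold $p/(1+p)$, up to which the exact modified Newton method converges. For $p<1$, the published criteria for Newton's method stop short of it; see Refs. [7, 8]. The first outer iteration of Algorithm 1 consists of inexact modified Newton steps. Using modified Newton steps to produce a starting point for Newton's method is a known idea, found for example in Argyros [1]. Our contribution is an analysis of the inexact steps beyond (1.4), and of the optimal dependence on $m$ and $\eta$.

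In Section 2 we assume that $F'$ is positive definite on a suitable ball. We first prove convergence for all sufficiently large $m$ when

$$h<h_*:=\kappa^{1/p}\Big(1-\frac{\kappa}{1+p}-\frac{(1-\kappa)^2}{2}\Big). \tag{1.5}$$

We always have $h_*>h_{LG}$, and $h_*/h_{LG}\to\infty$ as $\eta\to1$. If $F'$ is Hölder continuous between any two points, the required $m$ is explicit. Under that condition, for small $\eta$ and large $m$, it also suffices that

$$h\le\frac p{1+p}-\frac1{2p}\Big(a\eta+b\,\frac{\ln m}{m}\Big)^2, \tag{1.6}$$

where $a>2$ and $b>(1-p)/p$ are any fixed constants. By comparison, $h_{LG}=p/(1+p)-2\eta+O(\eta^2)$. We also give criteria valid for every $m$.

The real examples of Section 3 show, for $p<1$, that neither $2$ nor $(1-p)/p$ can be lowered. They also show that (1.4) is not sufficient for all $m$ and $\eta$, so an improvement of it must involve some restriction. Section 4 contains concluding remarks.

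## 2. Semilocal Convergence Theorems Under the Hölder Conditions

We state the assumptions, prove four lemmas, and then derive the convergence theorems. Let $\mathbb N(x_0,r)\subset\mathbb D$ be the open ball with centre $x_0$ and radius $r$.

**Assumption 1.** The matrix $F'(x)$ is positive definite on $\mathbb N(x_0,r)$, and there are $\gamma,\delta,K>0$ and $p\in(0,1]$ such that:

(A1) (Bounded Condition) $\|F'(x_0)^{-1}\|\le\gamma$ and $\|F(x_0)\|\le\delta$;

(A2) (Centre-Hölder Condition) $\|F'(x)-F'(x_0)\|\le K\|x-x_0\|^p$ on $\mathbb N(x_0,r)$.

**Assumption 2.** For some $L\ge1$, we have $\|F'(x)-F'(x')\|\le LK\|x-x'\|^p$ on $\mathbb N(x_0,r)$.

The conditions stated in Ref. [13] imply (A1) and (A2) with $K=K_h+K_s$. The proof there also uses Assumption 2 with $L=1$.

The HSS iteration converges for every positive definite matrix and every $\alpha>0$ [4]. Hence (1.2) can be met whenever the current iterates lie in $\mathbb N(x_0,r)$. This is our only use of positive definiteness, and the estimates below hold for any steps satisfying (1.2).

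We say that *the method converges* if, for every $\alpha>0$ and all inner counts satisfying (1.2), the iterates stay in $\mathbb N(x_0,r)$ and $x_k$ tends to a zero of $F$.

Put $\bar R=(\gamma K)^{1/p}r$ and $c=\gamma(\gamma K)^{1/p}$, and change variables by

$$y=cF'(x_0)(x-x_0),\qquad G(y)=cF(x).$$

Let $y_k^{(i)}$ and $y_k$ be the images of the iterates, and let $B_R=\{y:\|y\|\le R\}$.

**Lemma 2.1.** *Under Assumption 1, $G$ is defined for $\|y\|<\bar R$, and the transformed steps satisfy (1.2) with $G$ in place of $F$. Moreover,*

$$\|G(0)\|\le h,\qquad \|G'(y)-I\|\le\|y\|^p, \tag{2.1}$$

$$\|y-G(y)\|\le h+\frac{\|y\|^{1+p}}{1+p}. \tag{2.2}$$

*If $R<\min\{1,\bar R\}$ and $\nu=1-R^p$, then for $y,y'\in B_R$,*

$$\|G(y)-G(y')\|\ge\nu\|y-y'\|,\qquad \|G'(y)^{-1}\|\le1/\nu. \tag{2.3}$$

*Under Assumption 2 we also have $\|G'(y)-G'(y')\|\le L\|y-y'\|^p$.*

*Proof.* We have $G'(y)=F'(x)F'(x_0)^{-1}$ and $\gamma K\|x-x'\|^p\le\|y-y'\|^p$. These give (2.1) and the last assertion. Both sides of (1.2) are multiplied by $c$. Integrating $G'-I$ along segments gives (2.2) and the first part of (2.3). The second part follows from the Banach lemma. □

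Define

$$g(t)=t-\frac{t^{1+p}}{1+p},\qquad f(t)=h-g(t),\qquad \varphi(t)=f(t)+(1-\kappa)t. \tag{2.4}$$

For $0\le t\le1$,

$$\frac p{1+p}-g(t)=\frac1p\int_0^{1-t^p}v(1-v)^{1/p-1}\,dv\le\frac{(1-t^p)^2}{2p}, \tag{2.5}$$

and the ratio of the two sides tends to $1$ as $t\to1$. Starting from $t_0=0$ and $\rho_0=h$, define

$$\begin{cases}t_{i+1}=t_i+\max\{0,\ f(t_i)+\eta\rho_i\},\\[2pt] w_i=\int_0^1\big((1-s)t_i+st_{i+1}\big)^p\,ds,\\[2pt] \rho_{i+1}=\big(\eta+(1+\eta)w_i\big)\rho_i.\end{cases} \tag{2.6}$$

**Lemma 2.2.** *Suppose that*

$$0<R<\kappa^{1/p},\qquad h\le\min\Big\{\frac R{1+\eta},\ g(R)-\frac{(1-\kappa)^2}2R\Big\}. \tag{2.7}$$

*Then $q:=\eta+(1+\eta)R^p<1$, and for all $i$,*

$$t_i\le R,\qquad f(t_i)\le\rho_i\le\varphi(t_i),\qquad \rho_{i+1}\le q\rho_i.$$

*Proof.* The function $\chi(t)=t+f(t)+\eta\varphi(t)$ is convex. Since $\eta/(1+\eta)=(1-\kappa)/2$, the two bounds on $h$ say that $\chi(0)\le R$ and $\chi(R)\le R$. Thus $\chi\le R$ on $[0,R]$.

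The first two assertions hold for $i=0$. If they hold for $i$, then $t_{i+1}\le\max\{t_i,\chi(t_i)\}\le R$. Hence $w_i\le R^p<\kappa$ and $\rho_{i+1}\le q\rho_i$. The increment $\Delta=t_{i+1}-t_i$ satisfies

$$f(t_i)+\eta\rho_i\le\Delta\le(1+\eta)\rho_i.$$

Therefore

$$\rho_{i+1}=\rho_i-(\kappa-w_i)(1+\eta)\rho_i\le\varphi(t_i)-(\kappa-w_i)\Delta=\varphi(t_{i+1}),$$

$$f(t_{i+1})=f(t_i)-\Delta+w_i\Delta\le w_i(1+\eta)\rho_i\le\rho_{i+1}.$$

This completes the induction. □

**Lemma 2.3.** *Under Assumption 1, if $t_m<\bar R$, then the first outer iteration is well defined and*

$$\|y_0^{(i)}\|\le t_i,\qquad \|G(y_0^{(i)})\|\le\rho_i,\qquad 0\le i\le m.$$

*Proof.* The bounds hold for $i=0$. Suppose they hold for $y=y_0^{(i)}$ with $i<m$. Let $d$ be the next step and put $e=G(y)+d$. Since $G'(0)=I$, condition (1.2) gives $\|e\|\le\eta\rho_i$ and $\|d\|\le(1+\eta)\rho_i$. By (2.2),

$$\|y+d\|=\|y-G(y)+e\|\le t_i+f(t_i)+\eta\rho_i\le t_{i+1}.$$

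It follows that $\|y+sd\|\le(1-s)t_i+st_{i+1}$ for $0\le s\le1$. Hence

$$\|G(y+d)\|=\Big\|e+\int_0^1\big(G'(y+sd)-I\big)d\,ds\Big\|\le\eta\rho_i+w_i(1+\eta)\rho_i=\rho_{i+1}.\qquad□$$

The usual majorising sequence adds up the step lengths, so that $t_{i+1}=t_i+(1+\eta)\rho_i$. This gives $\rho_i=\varphi(t_i)\ge h-h_{LG}$, which cannot tend to zero when $h>h_{LG}$. Lemma 2.3 instead bounds each position afresh from (2.2), so $\varphi$ need not have a zero.

The later outer iterations are handled by a level-set argument of standard type.

**Lemma 2.4.** *Under Assumption 1, let $0<R<\min\{1,\bar R\}$ and $\nu=1-R^p$. Let $\omega$ be the modulus of continuity of $G'$ on $B_R$. Suppose that*

$$0<\rho\le g(R)-h,\qquad \omega(2\rho/\nu)<\kappa\nu.$$

*If some outer iterate lies in $\Omega=\{y\in B_R:\|G(y)\|<\rho\}$, then all later iterates lie in $\Omega$ and converge to a zero of $G$. They satisfy*

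$$\|G(y_k^{(i)})\|\le(\eta_k^{(i)}+\varepsilon)\|G(y_k^{(i-1)})\|,\qquad \varepsilon:=\frac{(1+\eta)\,\omega(2\rho/\nu)}{\nu}<1-\eta. \tag{2.8}$$

*Proof.* By (2.2), $\|G(y)\|\ge g(R)-h\ge\rho$ when $\|y\|=R$, so $\Omega$ is open. By (2.3), its diameter is at most $2\rho/\nu$.

Suppose $y_k$ and $y=y_k^{(i-1)}$ lie in $\Omega$. The next step $d$ satisfies $\|d\|\le(1+\eta)\|G(y)\|/\nu$. Let $0<s\le1$ be such that $y+ud\in\Omega$ for $0\le u<s$. Then $y+sd\in B_R$, and

$$G(y+sd)=(1-s)G(y)+s\big(G(y)+G'(y_k)d\big)+\int_0^s\big(G'(y+ud)-G'(y_k)\big)d\,du.$$

Consequently,

$$\|G(y+sd)\|\le\big(1-s+s(\eta_k^{(i)}+\varepsilon)\big)\|G(y)\|<\rho.$$

The segment therefore has no first point outside $\Omega$, and $s=1$ gives (2.8). By induction the residuals tend to zero. By (2.3), the iterates form a Cauchy sequence in $B_R$. □

**Theorem 2.1.** *Let Assumption 1 hold, and let $R<\bar R$ satisfy (2.7). Such an $R$ exists whenever $h<h_*$ and $\gamma Kr^p\ge\kappa$.*

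*(i) The method converges for all sufficiently large $m$.*

*(ii) Suppose Assumption 2 also holds, and put $\nu=1-R^p$. Then the method converges for every $m\ge1$ such that*

$$\rho_m<\rho_*:=\min\Big\{g(R)-h,\ \frac12\Big(\frac\kappa L\Big)^{1/p}\nu^{1+1/p}\Big\}. \tag{2.9}$$

*This holds in particular if $m>\ln(h/\rho_*)/\ln(1/q)$. Under (2.9), for $k\ge1$ and $C=2L(2c)^p\nu^{-1-p}$,*

$$\|F(x_{k+1})\|\le\|F(x_k)\|\prod_{i=1}^m\big(\eta_k^{(i)}+C\|F(x_k)\|^p\big). \tag{2.10}$$

*Proof.* Put $h_+=g(\kappa^{1/p})$. Direct calculation gives

$$h_+-h_{LG}=(1-\kappa)\kappa^{1/p},\qquad (1+\eta)h_*=h_++\eta h_{LG}<\kappa^{1/p}. \tag{2.11}$$

So the minimum in (2.7) tends to $h_*$ as $R\uparrow\kappa^{1/p}$. This proves the assertion about the existence of $R$.

By Lemmas 2.2 and 2.3, $y_1\in B_R$ and $\|G(y_1)\|\le\rho_m\le q^mh$. Since $g(R)>h$ and $G'$ is uniformly continuous on $B_R$, every sufficiently small $\rho>0$ is admissible in Lemma 2.4. This proves (i).

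Under Assumption 2 we have $\omega(s)\le Ls^p$, so every $\rho\in(0,\rho_*)$ is admissible. Choosing $\rho\in(\rho_m,\rho_*)$ proves convergence in (ii). Applying Lemma 2.4 at $y_k$ with $\rho\downarrow\|G(y_k)\|$ gives (2.10). □

By (2.11), $h_{LG}<h_*<h_+<(1+\eta)h_*$. Near the solvability threshold, the bound $\rho_m\le q^mh$ misses an initial phase of algebraic decay. Including that phase gives the following result.

**Theorem 2.2.** *Fix $p\in(0,1]$, $a>2$, $b>(1-p)/p$ and $L\ge1$. There are $\eta_0=\eta_0(p,a,b)>0$ and $m_0=m_0(p,a,b,L)$ with the following property. If Assumptions 1 and 2 hold with $r=(\gamma K)^{-1/p}$, and if $\eta\le\eta_0$, $m\ge m_0$ and*

$$h\le\frac p{1+p}-\frac{\lambda^2}{2p},\qquad \lambda:=a\eta+b\,\frac{\ln m}m,$$

*then the method converges.*

*Proof.* By increasing $\delta$, we may assume equality in the bound on $h$. We may also assume that $\lambda$ is small, $\eta\le1/2$, $h\ge p/4$ and $b\ln m\ge1$. Since $t_i$ is nondecreasing and $t_1\ge h$, every $w_i$ is at least $w:=(p/4)^p/2$. Put $N=\lfloor w/(2\lambda)\rfloor$. Then

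$$2\eta N/w\le1/2,\qquad N\le m/(b\ln m)\le m.$$

*The first $N$ steps.* Write $f_i=f(t_i)$ and $\sigma_i=f_i/\rho_i$. We claim that

$$t_i\le1,\qquad 1-2\eta i/w\le\sigma_i\le1,\qquad 0\le i\le N.$$

This is true for $i=0$. Suppose it is true for some $i<N$, so that $\sigma_i\ge1/2$. The function $f$ is convex, with $f(0)\le1/2$ and $f(1)<0$. Hence

$$t_{i+1}-t_i=f_i+\eta\rho_i\le2f_i\le1-t_i.$$

Thus $t_{i+1}\le1$ and $w_i\le1$. Furthermore,

$$f_{i+1}=w_if_i-\eta(1-w_i)\rho_i, \tag{2.12}$$

so that

$$\sigma_i-\sigma_{i+1}=\eta\,\frac{(1+w_i)\sigma_i+1-w_i}{\eta+(1+\eta)w_i}\in[0,\,2\eta/w].$$

This proves the claim. In particular, $0<\rho_i\le2f_i$ for $i\le N$.

For $i<N$, relations (2.12) and (2.5) give

$$f_{i+1}\le t_{i+1}^pf_i\le\big(1-\sqrt{2pf_{i+1}}\big)f_i.$$

Using $\sqrt{1-s}\le1-s/2$, we obtain $f_i^{-1/2}\le f_{i+1}^{-1/2}-\sqrt{p/2}$. Summation yields

$$\rho_N\le2f_N\le\frac4{pN^2}\le C_1\lambda^2,$$

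where $C_1$ depends only on $p$.

*The remaining steps.* Choose $\theta\in(0,1)$ with $\theta a\ge2$ and $\theta b>(1-p)/p$. Put $\nu=\theta\lambda$ and $R=(1-\nu)^{1/p}$. By (2.5),

$$-f(R)\ge c_1\lambda^2,\qquad c_1=\frac{1-\theta^2}{2p}.$$

Since $f_N>0$ and $f$ decreases on $[0,1]$, we have $t_N<R$. Also,

$$q:=\eta+(1+\eta)R^p\le1-(\nu-2\eta)\le1-\theta b\,\frac{\ln m}m.$$

Take $\eta_0\le c_1/C_1$. If $t_i\le R$ and $\rho_i\le\rho_N$, then

$$t_i+f(t_i)+\eta\rho_i\le R+f(R)+\eta C_1\lambda^2\le R,$$

because $t+f(t)$ is increasing. By induction, $t_i\le R$ and $\rho_i\le q^{i-N}\rho_N$ for all $i\ge N$. In particular,

$$\rho_m\le3C_1\lambda^2m^{-\theta b}.$$

Since $\kappa\ge1/3$ and $\lambda\ge1/m$, the number $\rho_*$ defined by (2.9) for this $R$ satisfies

$$\rho_*\ge\lambda^2\min\Big\{c_1,\ \tfrac12(3L)^{-1/p}\theta^{1+1/p}m^{-(1-p)/p}\Big\}.$$

As $\theta b>(1-p)/p$, we have $\rho_m<\rho_*$ for $m\ge m_0$. Lemmas 2.3 and 2.4, with $\rho\in(\rho_m,\rho_*)$, complete the proof. □

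The same lemmas give criteria with no restriction on $m$.

**Theorem 2.3.** *Under Assumption 1, the method converges for every $m\ge1$ in each of the following cases.*

*(i) $h<g(R)/2$ for some $R\in(0,\bar R)$ with $R^p<(1-\eta)/(3+\eta)$.*

*(ii) Assumption 2 holds with $L=1$, $\gamma Kr^p>(1-\eta)/2$, and*

$$h<\frac{1+\eta}4\Big(\frac{1-\eta}2\Big)^{1/p}.$$

*(iii) Assumption 2 holds with $p=L=1$, $\gamma Kr\ge1$, and*

$$h\le\frac{1-\eta}{2(1+3\eta)}.$$

*Proof.* (i) Here $\omega\le2R^p<\kappa\nu$. Apply Lemma 2.4 at $y_0=0$ with $\rho=g(R)-h>h$.

(ii) Take $R^p=(1-\eta)/2$, so that $R^p=\kappa\nu$, and choose $\rho$ with $h<\rho<R\nu/2$. Then $g(R)\ge R\nu>h+\rho$ and $\omega(2\rho/\nu)<R^p$. Lemma 2.4 again applies at $y_0$.

(iii) The hypothesis is $h\le\kappa/(4-2\kappa)$, and this number is less than $h_*=\kappa(1+\kappa-\kappa^2)/2$. Lemma 2.2 therefore gives $0<t_m<\kappa$ and $\rho_m\le\varphi(t_m)$. For $0\le t\le\kappa$,

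$$h(1-t)^2-\varphi(t)=t\big[\kappa-2h-(\tfrac12-h)t\big]\ge t\big[\tfrac\kappa2-(2-\kappa)h\big]\ge0.$$

Hence $\rho_m\le h(1-t_m)^2$. With $\mu_k=(1-t_m)^k$, we claim that

$$\|y_k\|\le1-\mu_k,\qquad \|G(y_k)\|\le h\mu_k^2.$$

This is true for $k=0$. If it is true for $k$, then $G$ satisfies (A1) and (A2) at $y_k$ with $(\gamma,K,\delta,r)=(1/\mu_k,\,1,\,h\mu_k^2,\,\mu_k)$. These data have the same parameter $h$. Lemma 2.3, applied to them, gives

$$\|y_{k+1}-y_k\|\le\mu_kt_m=\mu_k-\mu_{k+1},\qquad \|G(y_{k+1})\|\le\mu_k^2\rho_m\le h\mu_{k+1}^2.$$

The claim follows, and $y_k$ converges to some $y_*$ with $\|y_*\|\le1$. By (2.2), $g(\|y_*\|)\le h<1/2$. Thus $\|y_*\|<1$ and $G(y_*)=0$. □

The bound in (iii) exceeds $h_{LG}=\kappa^2/2$ for every $\eta\in(0,1)$. The bounds in (i) and (ii) exceed $h_{LG}$ when $\eta$ is close to $1$, since they have order $(1-\eta)^{1/p}$ rather than $(1-\eta)^{1+1/p}$.

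## 3. Sharpness Tests

We test the criteria on three real examples, each with $x_0=0$, $F'(0)=I$ and $\gamma=1$. If $F'(x_k)=\sigma I$ with $\sigma>0$, then $l$ HSS iterations give

$$d_l=-\frac{1-T^l}{\sigma}F(x_k^{(i-1)}),\qquad T=\frac{\alpha-\sigma}{\alpha+\sigma}, \tag{3.1}$$

with relative residual $|T|^l$. We write $(s)_+=\max\{s,0\}$.

**Example 3.1 (The term $\ln m/m$).** *Let $0<p<1$ and $0<b<(1-p)/p$. For all large $m$ and every $\eta\in(0,1)$, there is a scalar equation satisfying Assumptions 1 and 2 on all of $\mathbb R$, with $K=L=1$ and*

$$h=\frac p{1+p}-\frac1{2p}\Big(b\,\frac{\ln m}m\Big)^2,$$

*on which Algorithm 1 cycles between two points that are not solutions.*

Let $t_*$ be the zero of $f$ in $(0,1)$. By (2.5), $\mu:=1-t_*^p=(b+o(1))\ln m/m$. Define $s_0=0$, $s_{i+1}=s_i+f(s_i)$ and $e_i=t_*-s_i$. Then $e_{i+1}=\int_{s_i}^{t_*}t^p\,dt$. Since $t_*^{p-1}t\le t^p\le t_*^p$ on $[0,t_*]$,

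$$(1-\mu)e_i\Big(1-\frac{e_i}{2t_*}\Big)\le e_{i+1}\le(1-\mu)e_i.$$

The left inequality implies $(1-\mu)/e_{i+1}\le1/e_i+1/t_*$. Hence

$$\frac{t_*(1-\mu)^m}{m+1}\le e_m\le(1-\mu)^m=m^{-b+o(1)}.$$

Put $\xi=s_m$ and $\sigma=1-\xi^p$. From $p(1-t)\le1-t^p\le1-t$ on $[0,1]$, we obtain

$$\sigma\le\frac\mu p+e_m,\qquad f(\xi)=\int_\xi^{t_*}(1-t^p)\,dt\ge\frac{p\,\sigma e_m}2.$$

As $p(1+b)<1$, it follows that $\sigma/e_m^p\to0$.

Take $\alpha=1$ and $T=(1-\sigma)/(1+\sigma)$. Fix $l$ with $T^l\le\min\{\eta,1/2\}$, and put

$$\tau=1-T^l,\qquad \Delta=\frac{\tau f(\xi)}\sigma,\qquad A=(1+p)\,\sigma\Big(\frac2\tau-1\Big)\Big(\frac2\Delta\Big)^p.$$

For large $m$, independently of $\eta$,

$$0<A\le6\sigma\Big(\frac{4\sigma}{f(\xi)}\Big)^p\le6\sigma\Big(\frac8{pe_m}\Big)^p<1.$$

Define $F$ by $F(0)=-h$ and

$$F'(x)=1-\big(\min\{(x)_+,\xi\}\big)^p+A\big(\min\{x-\xi,\ \xi+\Delta-x\}\big)_+^p.$$

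Then $F'\ge\sigma>0$. Each nonconstant term has Hölder constant at most $1$. Only one of them varies on each side of $\xi$, and across $\xi$ their increments have opposite signs. So $F'$ has Hölder constant $1$.

We have $F=-f$ on $[0,\xi]$. By (3.1), the steps of the first outer iteration are exact, so $x_1=\xi$. The choice of $A$ gives

$$F(\xi+\Delta)=f(\xi)=-F(\xi),\qquad F'(\xi)=F'(\xi+\Delta)=\sigma.$$

With $l$ inner iterations, all later steps alternate between $\xi$ and $\xi+\Delta$. □

**Remark 3.1.** Fix a large $m$ in this example and let $\eta$ be small. Then $h<h_{LG}$, yet the method fails. Because the bound on $A$ is strict, the construction also works by continuity for any $\alpha>0$ with sufficiently large even inner counts. Theorem 2.1 of Ref. [13] therefore does not hold as stated for real systems with $p<1$. Its proof uses

$$(t-s)^{1+p}\le t^{1+p}-s^{1+p}-(1+p)s^p(t-s),$$

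which is an identity for $p=1$ but is false for $p<1$ and $0<s<t$.

**Example 3.2 (A fixed forcing bound).** *Let $0<p\le1$, $0<\eta<1$ and $h_+<h<p/(1+p)$. There is a smooth scalar equation satisfying Assumptions 1 and 2 on $\mathbb R$, with $K=1$ and some finite $L$, on which Algorithm 1 cycles for every $m$.*

Choose $A\in(0,1)$ such that $f_A(t)=h-t+At^{1+p}/(1+p)$ is positive at $\kappa^{1/p}$. The sequence

$$u_0=0,\qquad u_{j+1}=u_j+(1-\eta^2)f_A(u_j)$$

increases strictly to the zero of $f_A$ in $(\kappa^{1/p},1)$. Fix $N$ with $u_N^p>\kappa$, and put $v=u_N+(1+\eta)f_A(u_N)$.

Choose a smooth $\psi$ with $|\psi(x)|\le|x|^p$ that vanishes outside $(0,v)$ and near $u_0,\dots,u_N,v$, and has the following properties:

- on $(u_j,u_{j+1})$ with $j<N$, it is nonpositive and has integral $-A\int_{u_j}^{u_{j+1}}x^p\,dx$;
- on $(u_N,v)$, it is nonnegative and has mean value $\kappa$.

This is possible because $A<1$ and $u_N^p>\kappa$. Let $F(x)=-h+x+\int_0^x\psi$. Then $F'>0$, and $F(u_j)=-f_A(u_j)$ for $j\le N$. Since $(1+\kappa)(1+\eta)=2$, we also have $F(v)=-F(u_N)$.

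Take $\alpha=\kappa$, so that $T=-\eta$ in (3.1) at all these points. Use two inner iterations in each of the first $N$ steps, and one thereafter. The iterates reach $u_N$ and then alternate between $u_N$ and $v$. □

The best constant that could replace $h_*$ in (1.5) thus lies in $[h_*,h_+]$, so $h_*$ is optimal within the factor $1+\eta$. Table 1 gives some values.

Table 1: Bounds on $h$ for $p=1/2$.

| $\eta$ | $h_{LG}$ | $h_*$ (sufficient for large $m$) | $h_+$ (upper limit) |
|---|---|---|---|
| 0.1 | 0.1826 | 0.2932 | 0.3043 |
| 0.2 | 0.0988 | 0.2222 | 0.2469 |
| 0.5 | 0.0123 | 0.0617 | 0.0864 |

Small $m$ can already give a gain. For $p=1/2$, $\eta=0.2$, $L=1$, $h=0.12$ and $R=0.48^2<\bar R$, condition (2.7) holds and $\rho_3<0.029<0.031<\rho_*$. The method therefore converges for every $m\ge3$, although $h>h_{LG}$.

In Example 3.2, $L$ depends on $\eta$ and $h$. A planar construction removes this dependence for small $\eta$.

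**Example 3.3 (The term $2\eta$ with bounded $L$).** *Let $0<p<1$ and $0<a<2$. There are constants $L_p$, depending only on $p$, and $C_2=C_2(p,a)$ with the following property. For small $\eta$ and every $m\ge C_2\eta^{-1}\ln(1/\eta)$, there is a system on a disc $\mathbb D=\mathbb N(0,K^{-1/p})\subset\mathbb R^2$ satisfying Assumptions 1 and 2, with $L=L_p$ and*

$$h=\frac p{1+p}-(1+o(1))\frac{(a\eta)^2}{2p}\qquad(\eta\to0),$$

*for which an iterate of Algorithm 1 leaves $\mathbb D$.*

Fix $\epsilon\in(0,1/9]$ with $a(1+2\epsilon)<2$. Put $\mu=a\eta$, $t_*=(1-\mu)^{1/p}$ and $\delta=g(t_*)$. Below, $X\asymp Y$ means that $X/Y$ lies between two positive constants. Implied constants depend only on $p$ and $a$.

*The unperturbed map.* Write points of $\mathbb R^2$ as complex numbers. Fix a smooth $2\pi$-periodic function $\vartheta$ with $|\vartheta'|\le1$ and $\vartheta(\theta)=\theta$ for $|\theta|\le1$. Set

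$$P(te^{\mathrm i\theta})=\frac{t^{1+p}}{1+p}e^{-\mathrm i(1+p)\vartheta(\theta)},\qquad F_0(z)=z-\delta-P(z).$$

The real Jacobian $P'(z)$ has singular values $|z|^p$ and $|z|^p|\vartheta'(\theta)|$. It is homogeneous of degree $p$ and smooth away from $0$, hence $p$-Hölder continuous.

Near $t_*$ we have $P(z)=\bar z^{1+p}/(1+p)$. Write $z=t_*+\zeta$ with $\zeta=u+\mathrm iv$, and put $\beta=pt_*^{p-1}$, which tends to $p$. Then

$$\begin{aligned}\operatorname{Re}F_0&=\mu u+\tfrac\beta2(v^2-u^2)+O(|\zeta|^3),\\ \operatorname{Im}F_0&=v\big(2-\mu+\beta u+O(|\zeta|^2)\big).\end{aligned} \tag{3.2}$$

Take $\alpha=\kappa$ and use one inner iteration per step when $k=0$. For $F_0$, these steps give the real sequence $s_0=0$, $s_{i+1}=s_i-(1+\eta)F_0(s_i)$. By convexity,

$$\mu(t_*-t)\le-F_0(t)\le\frac{p+\mu}{1+p}(t_*-t),\qquad 0\le t\le t_*.$$

For small $\eta$, the errors $e_i=t_*-s_i$ therefore satisfy $e_i/4\le e_{i+1}\le(1-\mu)e_i$. Let $j$ be the first index with $E:=e_j\le\epsilon\mu$. Then $E>\epsilon\mu/4$ and $j=O(\mu^{-1}\ln(1/\mu))$. Also $s_{i+1}-s_i\ge\epsilon\mu^2$ for $i<j$.

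*The system.* Choose a smooth $\psi$ with values in $[0,1]$, supported in $(s_{j-2},s_j)$, such that $\psi(s_{j-1})=1$, $\psi'=O(\mu^{-2})$ and $\psi''=O(\mu^{-4})$. For $0\le s\le\mu^5$, define

$$\Psi(z)=z-\frac{(\operatorname{Re}z-t_*-\mu^{3/2})_+^{1+p}}{1+p},\qquad F(z)=z-\Psi(\delta+P(z))-\mathrm is\,\psi(\operatorname{Re}z).$$

On the unit disc, $|\delta+P|\le1$ and $\|\Psi'(\delta+P)\|\le1$. Hence $\|F'(z)-I\|\le K|z|^p$ for some $K=1+O(\mu^3)$ that is at least $1$ and independent of $s$. In particular, $F'$ is positive definite on $\mathbb D$. By (2.5), $h=K^{1/p}\delta$ has the stated form.

The Hölder constant of $F'$ exceeds that of $P'$ by at most $1+O(\mu)$. For small $\eta$ it is therefore bounded by a constant $L_p$.

*The first outer iteration.* The iterates $z_{i+1}=z_i-(1+\eta)F(z_i)$ equal $s_i$ for $i<j$, and $z_j=s_j+\mathrm i(1+\eta)s$. Consider the rectangle

$$Q=\{t_*+u+\mathrm iv:\ -E\le u\le\mu^{3/2},\ |v|\le4E\}\subset\mathbb D.$$

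By (3.2), $\operatorname{Re}F_0$ is negative on its left edge and positive on its right edge. For $\tau\in\{1,1+\eta\}$, the map $u\mapsto u-\tau\operatorname{Re}F_0$ is increasing, so it preserves $[-E,\mu^{3/2}]$.

The case $\tau=1$ shows that $F=F_0$ and $F'=F_0'$ on $Q$. The case $\tau=1+\eta$ shows that the iterates can leave $Q$ only by violating $|v|\le4E$. Each step from $Q$ multiplies $|v|$ by

$$1+2\eta-\mu+\beta u+O(\mu^2)\ge1+\epsilon\mu.$$

If $C_2$ is large enough, the orbit with $s=\mu^5$ leaves $Q$ by step $m$. The orbit with $s=0$ stays real. Choose the least $s$ for which $|v|$ reaches $4E$ by step $m$. By continuity and the strict growth of $|v|$, the point $x_1=z_m$ then lies in $Q$ and has $|v|=4E$.

*The second outer iteration.* At $x_1$,

$$J:=F'(x_1)=\begin{pmatrix}\mu-\beta u&\beta v\\ \beta v&2-\mu+\beta u\end{pmatrix}+O(\mu^2),$$

so that

$$J^{-1}\binom{\xi_1}{\xi_2}=\binom{(1+O(\mu))\,\xi_1/(\mu-\beta u)+O(|\xi_2|)}{O(|\xi_1|+|\xi_2|)}. \tag{3.3}$$

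We follow three exact steps $z\mapsto z-J^{-1}F(z)$ from $x_1=t_*+\zeta$, with coordinates $(u_1,v_1)$, $(u_2,v_2)$ and $(u_3,v_3)$.

1. We have $u_1+\mathrm iv_1=J^{-1}\big(-\tfrac\beta2\bar\zeta^2+O(\mu^3)\big)$ and $15E^2\le v^2-u^2\le16E^2$. By (3.3), $u_1\asymp\mu$, $u_1\le\mu/2$ and $v_1=O(\mu^2)$. This point lies in $\mathbb D$.
2. The nonlinear part of $\Psi$ is active there, so $\operatorname{Re}F\asymp\mu^{1+p}$ and $\operatorname{Im}F=O(\mu^2)$. Hence $-u_2\asymp\mu^p$ and $v_2=O(\mu^{1+p})$. This point also lies in $\mathbb D$.
3. At that point $\Psi$ acts as the identity, and (3.2) gives $-\operatorname{Re}F\asymp\mu^{2p}$ and $\operatorname{Im}F=O(\mu^{1+p})$. Hence $u_3\asymp\mu^{2p-1}$.

Since $1-t_*\le\mu/p$ and $p<1$, we have $t_*+u_3>1$ for small $\eta$. With sufficiently large inner counts, the HSS steps satisfy (1.2) and are arbitrarily close to these exact steps. The third of them therefore leaves $\mathbb D$. □

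We now combine the examples with Theorem 2.2. Fix $p$ and $L$, and consider all real systems satisfying Assumptions 1 and 2 with $r=(\gamma K)^{-1/p}$. Let $\Lambda(m,\eta)$ be the infimum of those $\Lambda\ge0$ for which $h\le p/(1+p)-\Lambda$ guarantees convergence in this class.

**Theorem 3.1.** *Let $0<p<1$ and $L\ge L_p$. As $\eta\to0$ and $m\to\infty$,*

$$\Lambda(m,\eta)\asymp\Big(\eta+\frac{\ln m}m\Big)^2.$$

*Moreover,*

$$\Lambda(m,\eta)\sim\begin{cases}\dfrac{(1-p)^2}{2p^3}\,\dfrac{\ln^2m}{m^2},&\text{if }\eta=o(\ln m/m),\\[10pt] \dfrac{2\eta^2}{p},&\text{if }\ln m/m=o(\eta).\end{cases}$$

*The first of these two formulas holds for every $L\ge1$.*

*Proof.* Theorem 2.2 gives all the upper bounds. For every $b<(1-p)/p$ and large $m$, Example 3.1 gives $\Lambda\ge(b\ln m/m)^2/(2p)$, uniformly in $\eta$.

Now fix $a\in(0,2)$ and assume, as we may, that $C_2\ge1$. If $\eta\ge C_2\ln m/m$, then $\ln(1/\eta)\le\ln m\le m\eta/C_2$. Example 3.3 then gives $\Lambda\ge(1+o(1))(a\eta)^2/(2p)$.

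These two lower bounds, with $a$ and $b>0$ fixed, give the order of $\Lambda$. Letting $b\uparrow(1-p)/p$ or $a\uparrow2$ gives the two asymptotic formulas. □

## 4. Conclusions

For positive definite, Hölder continuous Jacobians, taking sufficiently many steps per Jacobian extends the guaranteed convergence of the MMN-HSS method beyond the criterion of Li & Guo. For small $\eta$ and large $m$, the required margin below the solvability threshold is at most of order $(\eta+\ln m/m)^2$. This order is exact for real systems with $p<1$ and $L\ge L_p$.

We have not determined the leading constant when $\eta$ and $\ln m/m$ are comparable, nor the exact large-$m$ threshold in $[h_*,h_+]$ for fixed $\eta$. For $m=1$ with nearly exact steps and $p<1$, we claim no improvement on the specialised criteria for Newton's method.

## References

[1] I.K. Argyros, *Approximating solutions of equations using Newton's method with a modified Newton's method iterate as a starting point*, Rev. Anal. Numér. Théor. Approx. **36**, 123-138 (2007).

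[2] I.K. Argyros, S. George and A. Magreñán, *Improved semi-local convergence of the Newton-HSS method for solving large systems of equations*, Appl. Math. Lett. **98**, 29-35 (2019).

[3] I.K. Argyros, J.R. Sharma and D. Kumar, *Extending the applicability of the MMN-HSS method for solving systems of nonlinear equations under generalized conditions*, Algorithms **10**, 54 (2017).

[4] Z.Z. Bai, G.H. Golub and M.K. Ng, *Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems*, SIAM J. Matrix Anal. Appl. **24**, 603-626 (2003).

[5] Z.Z. Bai and X.P. Guo, *On Newton-HSS methods for systems of nonlinear equations with positive-definite Jacobian matrices*, J. Comput. Math. **28**, 235-260 (2010).

[6] M.H. Chen, R.F. Lin and Q.B. Wu, *Convergence analysis of the modified Newton-HSS method under the Hölder continuous condition*, J. Comput. Appl. Math. **264**, 115-130 (2014).

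[7] F. Cianciaruso and E. De Pascale, *Newton-Kantorovich approximations when the derivative is Hölderian: old and new results*, Numer. Funct. Anal. Optim. **24**, 713-723 (2003).

[8] E. De Pascale and P.P. Zabreiko, *Convergence of the Newton-Kantorovich method under Vertgeim conditions: a new improvement*, Z. Anal. Anwend. **17**, 271-280 (1998).

[9] R.S. Dembo, S.C. Eisenstat and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal. **19**, 400-408 (1982).

[10] O.P. Ferreira and B.F. Svaiter, *A robust Kantorovich's theorem on the inexact Newton method with relative residual error tolerance*, J. Complexity **28**, 346-363 (2012).

[11] X.P. Guo and I.S. Duff, *Semilocal and global convergence of the Newton-HSS method for systems of nonlinear equations*, Numer. Linear Algebra Appl. **18**, 299-315 (2011).

[12] Y. Li and X.P. Guo, *Multi-step modified Newton-HSS methods for systems of nonlinear equations with positive definite Jacobian matrices*, Numer. Algor. **75**, 55-80 (2017).

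[13] Y. Li and X.P. Guo, *Semilocal convergence analysis for MMN-HSS methods under Hölder conditions*, East Asian J. Appl. Math. **7**, 396-416 (2017).

[14] J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press: New York (1970). (Background on the Banach lemma, majorising sequences and level-set arguments.)

[15] Q.B. Wu and M.H. Chen, *Convergence analysis of modified Newton-HSS method for solving systems of nonlinear equations*, Numer. Algor. **64**, 659-683 (2013).
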